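# Exact Dimension Thresholds for Asymptotically Loss and Mean Efficient Variable Selection in Normal Multivariate Linear Regression Models with Nested Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the number $p$ of response variables may grow with the sample size $n$ if variable selection in a normal multivariate linear regression model is to be asymptotically efficient under Mahalanobis loss. The responses are the first $p$ members of a fixed sequence with an arbitrary unknown nonsingular covariance. The true model is a fixed candidate, the design is well conditioned, and efficiency is required at every fixed parameter, not uniformly.

A loss efficient method exists if and only if $p=O(n)$. Here the number $k$ of explanatory variables may exceed $n$, provided that the largest candidate size $s$ satisfies $s\log(kn)=o(n)$. For selection among all subsets with $k$ fixed, a mean efficient method exists if and only if $p\le n-k$ for all large $n$. An exponential bound on the growth of the Mahalanobis norms of the coefficients restores the range $p=O(n)$, and no superexponential bound does. One criterion, which gives each response its own ridge parameter, attains all these limits. In contrast, for fixed $k$, a rotation invariant method such as the $GC_p$ criterion can be efficient at every parameter if and only if $n-p\to\infty$.

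**Key words:** Adaptive ridge, Generalized $C_p$ criterion, High-dimensionality, Loss efficiency, Mean efficiency, Variable selection.

## 1. Introduction

Multivariate linear regression predicts many responses from one set of explanatory variables, and its accuracy depends on how that set is chosen. Let $Y=(y_1,\dots,y_p)$ be an $n\times p$ matrix of responses and $X=(x_1,\dots,x_k)$ a non-stochastic $n\times k$ matrix. A candidate model is a subset $j$ of $\omega=\{1,\dots,k\}$. We write $k_j$ for its size, $X_j$ for the corresponding columns of $X$, and $P_j$ for the projection onto their span. The data follow

$$Y\sim N_{n\times p}(X_*\Theta_p,\ \Sigma_p\otimes I_n),\tag{1}$$

where $X_*=X_{j_*}$ for a true model $j_*$ of size $k_*$.

When $p\le n-k$, a standard way to choose $j$ is to minimize the generalized $C_p$ criterion (Nagai *et al.*, 2012)

$$GC_p(j|\alpha)=(n-k)\,\mathrm{tr}\{Y'(I_n-P_j)YW^{-1}\}+\alpha pk_j,\qquad W=Y'(I_n-P_\omega)Y.\tag{2}$$

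A selection method is loss efficient if its loss is asymptotically the smallest loss among the candidates. It is mean efficient if the same holds for expected losses (Shibata, 1981; Shao, 1997).

Yanagihara (2020) studied these properties for *nested* responses, where $\Theta_p$ and $\Sigma_p$ are the leading parts of fixed arrays. For fixed $k$ and $p/n\to c_0<1$, he gave values of $\alpha$ that make (2) loss efficient. They also make it mean efficient if $\Theta_p\Sigma_p^{-1}\Theta_p'$ grows at most polynomially. Imori (2023) obtained efficiency conditions for (2) under different assumptions, again with $p$ not exceeding $n$.

For larger $p$, the matrix $W$ is singular. Ridge-type criteria were proposed for this case by Yamamura *et al.* (2010) and Oda (2020), and the latter gave conditions for their consistency. Related quadratic forms in $\Sigma_p^{-1}$ have been estimated for $p>n$ under spectral or sparsity assumptions (Kong and Valiant, 2018; Fan *et al.*, 2019; see also Hong *et al.*, 2026).

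To our knowledge, this work leaves three questions open. Is efficient selection possible for $p>n$ without an assumption on the covariance? Are the two kinds of efficiency attainable in the same dimensions? Can a ridge parameter extend the range of (2)? We answer them in the nested framework, under the assumptions of Section 2. Table 1 summarizes the answers.

**Table 1.** Conditions for the existence of an efficient method. In the last three rows, $k$ is fixed and all subsets are candidates.

| Requirement | Necessary and sufficient condition |
|---|---|
| Loss efficient at every parameter | $p=O(n)$ |
| Mean efficient at every parameter of at most exponential growth | $p=O(n)$ |
| Mean efficient at every parameter | $p\le n-k$ for all large $n$ |
| Rotation invariant, and loss or mean efficient at every parameter | $n-p\to\infty$ |

Several ingredients come from earlier work. The monotonicity in $p$ of the Mahalanobis norms, and the division of variables according to whether their norms stay bounded, are used by Yanagihara (2020). Our criterion relies on the relation between adaptive ridge and $\ell_1$ penalties (Grandvalet, 1998), and on an entrywise covariance bound of the kind used by Greenshtein and Ritov (2004). The difficulty of detecting a dense linear relation under an unknown covariance also underlies lower bounds of Verzelen and Gassiat (2018) and Kong and Valiant (2018). For rotation invariant methods we use widely dispersed eigenvalues, as in Takemura and Sheena (2005).

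Section 2 fixes the framework. Section 3 contains the criterion and the main results, and Section 4 gives examples. The proofs are collected in the Appendix.

## 2. Framework and Definitions of Efficiency

Let $p$, $k$ and $s\le k$ be positive integers that are nondecreasing in $n$, and put $p_\infty=\lim p\le\infty$. We write $p_n$ when the dependence on $n$ matters. The candidates are

$$\mathcal J=\{j\subseteq\omega:\ k_j\le s\},$$

including the empty set. A *method* is a sequence of measurable functions $\hat j$ of $(Y,X)$ with values in $\mathcal J$.

A *parameter* consists of three objects that do not depend on $n$:

- a nonempty finite set $j_*$ that belongs to $\mathcal J$ for large $n$;
- a $k_*\times p_\infty$ array $\Theta$ with no zero row;
- a symmetric $p_\infty\times p_\infty$ array $\Sigma=(\sigma_{il})$ whose leading $m\times m$ blocks $\Sigma_m$ are positive definite.

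The first $m$ columns of $\Theta$ and $Y$ are denoted by $\Theta_m$ and $Y_m$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We use the following assumptions.

**A1.** There is $\kappa\in(0,1]$ such that, for large $n$, $\|x_a\|^2\le n/\kappa$ for all $a$, and $\lambda_{\min}(X_j'X_j)\ge\kappa n$ whenever $1\le k_j\le 2s$.

**A2.** $\epsilon_n=s\log(kn)/n\to0$.

**A3.** The number $k$ is fixed and $s=k$.

Assumption A3 implies A2. Under A3, A1 holds if $X'X/n$ has a positive definite limit.

By the Cholesky decomposition, (1) is equivalent to

$$y_i=Y_{i-1}b_i+v_i(X_*\eta_i+z_i),\qquad i=1,\dots,p,\tag{3}$$

where the $z_i$ are independent $N_n(0,I_n)$ vectors. The quantities $b_i\in\mathbb R^{i-1}$, $v_i>0$ and $\eta_i=(\eta_{ia})_{a\in j_*}$ vary freely and do not depend on $p$. If $\theta_{a,m}'$ is the row of $\Theta_m$ for variable $a$, put

$$\phi_a(m)=\theta_{a,m}'\Sigma_m^{-1}\theta_{a,m}=\sum_{i\le m}\eta_{ia}^2,\qquad \phi(m)=\sum_{a\in j_*}\phi_a(m),$$

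$$\delta_j(m)=\frac1n\|(I_n-P_j)X_*\Theta_m\Sigma_m^{-1/2}\|^2=\frac1n\sum_{i\le m}\|(I_n-P_j)X_*\eta_i\|^2,\qquad \delta_j=\delta_j(p).$$

We call variable $a$ *divergent* if $\phi_a(p_\infty)=\infty$. The basic properties of $\delta_j$ are as follows (see Appendix A.1).

**Lemma 1.** *Under A1, the following hold for large $n$ and all $j\in\mathcal J$.*

1. $\kappa\sum_{a\in j_*\setminus j}\phi_a(p)\le\delta_j\le(k_*/\kappa)\sum_{a\in j_*\setminus j}\phi_a(p)$. *In particular, $\delta_j=0$ if $j\supseteq j_*$, and otherwise $\delta_j\ge\delta_0$ for a constant $\delta_0>0$.*
2. *Given $B,\varepsilon>0$, there is a finite $m\le p_\infty$, independent of $n$ and $j$, such that $\delta_j(m)\ge\min(\delta_j,B)-\varepsilon$.*

The loss of model $j$ and its expectation are

$$\mathcal L(j)=\|(P_jY-X_*\Theta_p)\Sigma_p^{-1/2}\|^2=n\delta_j+\xi_j,\qquad \mathcal R(j)=n\delta_j+pk_j,$$

where $\xi_j=\sum_{i\le p}\|P_jz_i\|^2\sim\chi^2_{pk_j}$.

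**Definition 1.** A method is *loss efficient* at a parameter if $\mathcal L(\hat j)/\min_{j\in\mathcal J}\mathcal L(j)\to1$ in probability.

**Definition 2.** A method is *mean efficient* at a parameter if $E[\mathcal L(\hat j)]/\min_{j\in\mathcal J}\mathcal R(j)\to1$.

Finally, a *growth bound* is either a finite nondecreasing function $G$ with $G(m)\ge m$, or the function $G\equiv\infty$. We write $\mathcal P(G)$ for the set of parameters with $\phi(m)=O(G(m))$. Thus $\mathcal P(\infty)$ contains every parameter.

## 3. Main Results

### 3.1. Existence of a Loss Efficient Method

Put $\tau=\epsilon_n^{-1/3}$ and $\rho=n\epsilon_n^{1/2}$. Under A2, both tend to infinity and $\rho=o(n)$. Our first lemma shows that a criterion needs to estimate $\delta_j$ only up to a truncation (see Appendix A.2).

**Lemma 2.** *Assume A1, A2 and $p=O(n)$. Let $D_j$ be statistics such that, for each fixed $B>0$ and uniformly in $j\in\mathcal J$,*

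$$\{1-o_p(1)\}\,n\min(\delta_j,B)-o_p(p+\rho)\ \le\ D_j\ \le\ \{1+o_p(1)\}\,n\delta_j+o_p(p+\rho).\tag{4}$$

*Then a minimizer $\hat j$ of $D_j+(p+\rho)k_j$ is loss efficient. Under A3, it is also mean efficient if, for each $j$,*

$$\frac{n\delta_j}{p}P(\hat j=j)\to0\quad\text{along every subsequence on which }\frac{n\delta_j}p\to\infty.\tag{5}$$

We now construct such statistics. Let $S_j=Y'(I_n-P_j)Y/n$. For $w\in[0,\infty)^p$, let $A_w=\mathrm{diag}(\sqrt{w_1},\dots,\sqrt{w_p})$ and

$$\Omega_j(w)=A_w\{A_wS_jA_w+\mathrm{diag}(S_j)\}^{-1}A_w.$$

On the responses with $w_i>0$, this is the inverse of $S_j+\mathrm{diag}\{(S_j)_{ii}/w_i\}$. Its other entries are zero. Define

$$T_j=\max_{l\in\mathcal J}\ \max_{w\ge0,\ \sum w_i\le\tau}\ \mathrm{tr}\{Y'(P_{j\cup l}-P_j)Y\,\Omega_{j\cup l}(w)\}.$$

Thus the ridge parameters are chosen, within a budget, to expose the lack of fit of model $j$.

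Write $H_j=Y'(P_\omega-P_j)Y$. Put $U_j=n^{-3}\mathrm{tr}(H_jW^{-1})$ if $s=k$ and $p\le n-k$, and $U_j=0$ otherwise. The *adaptive ridge $C_p$ criterion* is

$$ARC_p(j)=T_j+U_j+(p+\rho)k_j.\tag{6}$$

The small term $U_j$ is needed only for mean efficiency when $\phi$ grows very fast.

The criterion is unchanged if the responses are permuted or rescaled, so it does not use the order in which they are nested. The maximization over $w$ is a concave problem. Indeed, $z'\Omega_j(w)z$ is the supremum over $u$ of $2z'u-u'S_ju-\sum_i(S_j)_{ii}u_i^2/w_i$, which is jointly concave in $(u,w)$.

The next two lemmas give the two directions of our first theorem (see Appendices A.3 and A.4).

**Lemma 3.** *Under A1, A2 and $p=O(n)$, the statistics $D_j=T_j+U_j$ satisfy (4) at every parameter.*

**Lemma 4.** *Assume A1, and let $G$ be a growth bound. Suppose that, along an infinite set $\mathcal N$ of sample sizes, $p/n\to\infty$ and $r_n=o(\min\{p/n,\ nG(p)/p\})$. Then for every method there is a parameter in $\mathcal P(G)$ at which*

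$$P\left(\frac{\mathcal L(\hat j)}{\min_j\mathcal L(j)}\ge r_n\right)\ge\frac13\qquad\text{and}\qquad\frac{E[\mathcal L(\hat j)]}{\min_j\mathcal R(j)}\ge r_n\tag{7}$$

*for infinitely many $n\in\mathcal N$. The parameter can be chosen so that $\Theta$ is square summable and $\lambda_{\max}(\Sigma_m)\le6$ for all $m$.*

Since $nG(p)/p\ge n$, we may take $r_n\to\infty$. Lemmas 2–4 therefore yield the following theorem.

**Theorem 1.** *Assume A1 and A2, and let $G$ be any growth bound, including $G\equiv\infty$. A method that is loss efficient at every parameter in $\mathcal P(G)$ exists if and only if $p=O(n)$. In that case, minimizing $ARC_p$ is loss efficient at every parameter.*

Under A3, the order in Lemma 4 is sharp. When $p/n\to\infty$, always choosing the full model gives a loss ratio $O_p(p/n)$, and always choosing the empty model gives $O_p(nG(p)/p)$.

### 3.2. Existence of a Mean Efficient Method

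Mean efficiency also depends on rare selections of models with a very large bias. The next lemma controls them (see Appendix A.5).

**Lemma 5.** *Assume A1, A3 and $p=O(n)$. The minimizer of $ARC_p$ satisfies (5) at every parameter for which $\log\phi(p_n)=O(n)$ along the set $\{n:p_n>n-k\}$. If this set is finite, it satisfies (5) at every parameter.*

No method can dispense with this restriction, even if $p$ exceeds $n-k$ by only one (see Appendix A.6).

**Lemma 6.** *Assume A1, A3 and $p=O(n)$, and let $G$ be a growth bound. Suppose that, along an infinite set $\mathcal N$, $p>n-k$ and $n^{-1}\log G(p)\to\infty$. Then no method is mean efficient at every parameter in $\mathcal P(G)$.*

Combining Lemmas 2–6 gives our second theorem.

**Theorem 2.** *Assume A1 and A3, and let $G$ be a growth bound. A method that is mean efficient at every parameter in $\mathcal P(G)$ exists if and only if both of the following hold:*

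1. $p=O(n)$;
2. *there is $C<\infty$ such that, for every large $n$, either $p_n\le n-k$ or $G(p_n)\le e^{Cn}$.*

*In that case, minimizing $ARC_p$ is loss and mean efficient at every parameter in $\mathcal P(G)$.*

**Corollary 1.** *Assume A1 and A3.*

1. *A method that is mean efficient at every parameter exists if and only if $p\le n-k$ for all large $n$. The same condition applies to $\mathcal P(G)$ whenever $m^{-1}\log G(m)\to\infty$.*
2. *A method that is mean efficient at every parameter with $\phi(m)\le e^{O(m)}$ exists if and only if $p=O(n)$.*

The two properties thus have different ranges. If $n-k<p=O(n)$, loss efficiency at every parameter is attainable and mean efficiency at every parameter is not.

### 3.3. The Range of $GC_p$ and Ridge-type Criteria

Call a method *rotation invariant* if it is unchanged when $Y$ is multiplied on the right by an orthogonal matrix. Equivalently, it depends on $Y$ only through $YY'$. This class contains (2). It also contains the criteria obtained by replacing $W^{-1}$ with the Moore–Penrose inverse, with $(W+\lambda I_p)^{-1}$ or with $\lambda I_p$, where $\lambda$ may depend on the eigenvalues of $W$.

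The following lemma limits the information available to such methods (see Appendix A.7).

**Lemma 7.** *Assume A1 and A3. Let $\theta^{(0)},\theta^{(1)}\in\mathbb R^k$, and let $d\ge0$ be an integer. There are $\Sigma=\mathrm{diag}(1,v_2^2,v_3^2,\dots)$ and $\beta>0$ with the following property. For all large $n$ with $n-p\le d$, the laws of $YY'$ under $E[Y]=(X\theta^{(\iota)},0,\dots,0)$, $\iota=0,1$, are at total variation distance at most $1-\beta$.*

It leads to our last theorem (see Appendix A.8).

**Theorem 3.** *Under A1 and A3, the following are equivalent:*

1. $n-p\to\infty$;
2. *some rotation invariant method is loss efficient at every parameter;*
3. *some rotation invariant method is mean efficient at every parameter.*

*When they hold, $GC_p$ with $\alpha=(n-k)(2+\rho/p)/(n-k-p+1)$ has both properties.*

Without assumptions on $\Sigma$, a common ridge parameter therefore does not enlarge the range of dimensions in which efficiency is attainable. The separate ridge parameters in (6) enlarge it as far as possible.

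## 4. Examples

Let $k=s=1$ and $X=1_n$. We first take the two correlation structures considered by Yanagihara (2020), with correlation parameter $r\in(0,1)$ and all coefficients equal to $\theta\ne0$. Then

$$\phi(m)=\frac{\theta^2\{m(1-r)+2r\}}{1+r}\ \ \text{(autocorrelation)},\qquad \phi(m)=\frac{\theta^2m}{1+r(m-1)}\ \ \text{(uniform correlation)}.$$

In both cases $ARC_p$ is loss and mean efficient whenever $p=O(n)$. For instance, suppose that $p/n\to c\in(0,\infty)$ under uniform correlation. With probability tending to one, the variable is retained if $\theta^2/r>c$ and deleted if $\theta^2/r<c$.

Superexponential growth occurs for smooth functional responses. Index the responses by the dyadic points of $[0,1]$, so that the first $m+1$ points are $0,1/m,\dots,1$ whenever $m\ge2$ is a power of two. Let the covariance function be $\exp\{-(t-t')^2/2\}$, and let the coefficient at $t$ be the indicator of $t\ge1/2$. For $u_i=(-1)^i\binom mi$ at the point $i/m$, and a standard normal variable $Z$,

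$$u'\Sigma_{m+1}u=E\left[\{2\sin(Z/2m)\}^{2m}\right]\le m^{-2m}E[Z^{2m}]\le m^{-m},\qquad|\Theta_{m+1}u|=\binom{m-1}{m/2-1}\ge1.$$

Hence $\phi(m+1)\ge m^m$, and polynomial growth assumptions fail. Nevertheless, $ARC_p$ is mean efficient here if $p\le n-k$, and loss efficient if $p=O(n)$.

All these statements concern fixed parameters. For $p\ge n+2$ they cannot be uniform. The construction in Appendix A.4, with $q=1$, $\eta_1$ small and $h$ large, shows that every method has an unbounded relative expected loss at a given $n$. We have not treated mean efficiency for growing $k$, or the finite-sample choice of $\tau$ and $\rho$.

## Appendix

## A. Proofs of Lemmas and Theorems

We use the standard bounds

$$P(|\chi_d^2/d-1|>t)\le2e^{-dt^2/8}\ \ (0<t<1),\qquad P(\chi^2_d\ge dx)\le e^{-dx/8}\ \ (x\ge4).\tag{A.1}$$

We also use the following consequence of Edelman (1988). If $Z$ is an $N\times N$ standard normal matrix, then

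$$1/\lambda_{\min}(Z'Z)=O_p(N).\tag{A.2}$$

By interlacing, (A.2) remains true if columns of $Z$ are deleted.

### A.1. Proof of Lemma 1

For a vector $\eta$ indexed by $j_*$, the vector $(I_n-P_j)X_*\eta$ is a combination of the columns of $X_{j\cup j_*}$ with coefficient $\eta_a$ for $a\in j_*\setminus j$. It is also a projection of $\sum_{a\in j_*\setminus j}\eta_ax_a$. Applying A1 and summing over responses gives, for $0\le m\le m'$,

$$\kappa\sum_{a\in j_*\setminus j}\{\phi_a(m')-\phi_a(m)\}\le\delta_j(m')-\delta_j(m)\le\frac{k_*}\kappa\sum_{a\in j_*\setminus j}\{\phi_a(m')-\phi_a(m)\}.$$

Taking $m=0$ proves part 1, since no row of $\Theta$ is zero.

For part 2, choose $m$ so that $\kappa\phi_a(m)\ge B$ for every divergent $a$, and so that the sum of $\phi_a(p_\infty)-\phi_a(m)$ over the other $a$ is at most $\kappa\varepsilon/k_*$. If $j$ omits a divergent variable, then $\delta_j(m)\ge B$. Otherwise $\delta_j-\delta_j(m)\le\varepsilon$. ∎

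### A.2. Proof of Lemma 2

Let $\tilde{\mathcal R}(j)=n\delta_j+(p+\rho)k_j$ and $M=\min_j\tilde{\mathcal R}(j)$. Since $\tilde{\mathcal R}(\emptyset)\ge n\delta_0$, $\tilde{\mathcal R}(j_*)=k_*(p+\rho)$ and $p+\rho=O(n)$, the number $M$ has the exact order $p+\rho$. Fix $B$ with $nB\ge2M$ for large $n$. Comparing the criterion at $\hat j$ and at a minimizer of $\tilde{\mathcal R}$, we obtain from (4)

$$n\min(\delta_{\hat j},B)+(p+\rho)k_{\hat j}\le\{1+o_p(1)\}M.$$

Hence $P(\delta_{\hat j}<B)\to1$, and $\tilde{\mathcal R}(\hat j)/M\to1$ in probability. It suffices to consider subsequences on which $p/n\to c\in[0,\infty)$.

Suppose that $c=0$. For large $n$, every $j\ne j_*$ has $\tilde{\mathcal R}(j)\ge(k_*+1)(p+\rho)$, so $P(\hat j=j_*)\to1$. If $j\supseteq j_*$, then $\mathcal L(j)\ge\mathcal L(j_*)=O_p(p)$, and otherwise $\mathcal L(j)\ge n\delta_0$. Thus $j_*$ minimizes $\mathcal L$ with probability tending to one. It also minimizes $\mathcal R$ for large $n$.

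Suppose that $c>0$. Then $\tilde{\mathcal R}(j)/\mathcal R(j)\to1$ uniformly in $j$. By (A.1) and $\log k=o(p)$,

$$P\left(\max_{j\ne\emptyset}\left|\frac{\xi_j}{pk_j}-1\right|>t\right)\le2\sum_{r\ge1}k^re^{-prt^2/8}\to0.$$

So $\mathcal L(j)/\mathcal R(j)\to1$ uniformly in probability. In both cases $\hat j$ is loss efficient, and $\mathcal R(\hat j)/\min_j\mathcal R(j)\to1$ in probability.

Now assume A3 and (5). Pass to a further subsequence on which each $n\delta_j/p$ converges in $[0,\infty]$. Then $\min_j\mathcal R(j)/p$ has a finite positive limit. Let $\mathcal J_0$ be the set of models attaining this limit, so that $P(\hat j\in\mathcal J_0)\to1$. For $j\notin\mathcal J_0$,

$$E[\mathcal L(j)I(\hat j=j)]\le n\delta_jP(\hat j=j)+\{E[\xi_j^2]P(\hat j=j)\}^{1/2}=o(p),$$

where (5) is used if $n\delta_j/p\to\infty$.

If $c=0$, then $\mathcal J_0=\{j_*\}$, and $E[\xi_{j_*}I(\hat j\ne j_*)]=o(p)$ by the Cauchy–Schwarz inequality. If $c>0$, then $E|\mathcal L(j)-\mathcal R(j)|\le\sqrt{2pk}=o(p)$ for every $j$. Either way, $E[\mathcal L(\hat j)]=\min_j\mathcal R(j)+o(p)$. ∎

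### A.3. Proof of Lemma 3

Let $e_i=(y_i-E[y_i])/\sqrt{\sigma_{ii}}$. Let $\zeta$ be the maximum of $\|P_Je_i\|^2$ over $i\le p$ and $J\subseteq\omega$ with $k_J\le3s$. There are at most $p(k+1)^{3s}$ such pairs, so (A.1) gives $\zeta=O_p(n\epsilon_n)$. By polarization and (A.1),

$$\max_{i,l}\left|\frac{e_i'e_l}n-\frac{\sigma_{il}}{\sqrt{\sigma_{ii}\sigma_{ll}}}\right|=O_p\left(\sqrt{\frac{\log n}n}\right).$$

Consequently there is $\Delta=O_p(\epsilon_n^{1/2})$ such that

$$|(S_J)_{il}-\sigma_{il}|\le\Delta\sqrt{\sigma_{ii}\sigma_{ll}}\quad\text{for all }i,l\text{ and all }J\supseteq j_*\text{ with }k_J\le3s.\tag{A.3}$$

With probability tending to one, $\Delta(1+\tau)\le1/2$. We work on this event.

*Upper bound.* Let $J=j\cup l$ with $j,l\in\mathcal J$. Then $S_J\succeq S_{J\cup j_*}$, and (A.3) applies to the latter matrix. If $u$ vanishes outside the support of $w$, then $(\sum_i\sqrt{\sigma_{ii}}|u_i|)^2\le\tau\sum_i\sigma_{ii}u_i^2/w_i$. Therefore

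$$u'S_Ju+\sum_i\frac{(S_J)_{ii}u_i^2}{w_i}\ \ge\ u'\Sigma_pu+\frac12\sum_i\frac{\sigma_{ii}u_i^2}{w_i}.$$

It follows that $\Omega_J(w)\preceq\Sigma_p^{-1}$ and $\Omega_J(w)\preceq2\,\mathrm{diag}(w_i/\sigma_{ii})$. Apply the first bound to the mean of $(P_J-P_j)Y$ and the second to its error. Since $P_J-P_j=P_J(I_n-P_j)$, the triangle inequality gives

$$\sqrt{T_j}\le\sqrt{n\delta_j}+\sqrt{2\tau\zeta}.$$

Here $\tau\zeta=O_p(n\epsilon_n^{2/3})=o_p(\rho)$. When $U_j\ne0$, (A.2) gives, uniformly in $j$,

$$U_j\le O_p(n^{-2})\,\mathrm{tr}(H_j\Sigma_p^{-1})\le O_p(n^{-2})(2n\delta_j+2\xi_\omega)=o_p(1)\,n\delta_j+O_p(1).$$

This proves the upper bound in (4).

*Lower bound.* It is trivial if $j\supseteq j_*$. For the other models, take $m$ from Lemma 1(2). In the definition of $T_j$, choose $l=j_*$, $w_i=\tau/m$ for $i\le m$, and $w_i=0$ otherwise. By (A.3) and $\tau\to\infty$, the leading block of $\Omega_{j\cup j_*}(w)$ converges in probability to $\Sigma_m^{-1}$, uniformly in $j$. Also $(P_{j\cup j_*}-P_j)X_*=(I_n-P_j)X_*$. Hence, for a constant $C$ depending only on $\Sigma_m$,

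$$\sqrt{T_j}\ge\{1-o_p(1)\}\left\{\sqrt{n\delta_j(m)}-\sqrt{C\zeta}\right\}.$$

Now $\zeta=o_p(n)$, $\delta_j\ge\delta_0$, and $\delta_j(m)\ge\min(\delta_j,B)-\varepsilon$ with $\varepsilon$ arbitrary. The lower bound in (4) follows. ∎

### A.4. Proof of Lemma 4

A *segment* of length $q$ is a choice of $(b_i,v_i,\eta_i)$ in (3) for $i\le q$. It is *admissible* if $\phi(m)\le G(m)$ for $m\le q$. A response with $(b_i,v_i,\eta_i)=(0,1,0)$ is called *pure noise*. We obtain fixed parameters by a gliding hump argument.

**Lemma A.1.** *Let $p_n\to\infty$, and let $\mathcal C$ be a nonempty class of segments. Suppose that every member of $\mathcal C$ has, for arbitrarily large $n$, an extension in $\mathcal C$ of length $p_n$ with a property $Q_n$. Then there is an increasing chain in $\mathcal C$ whose union has an initial segment of length $p_n$ with property $Q_n$ for infinitely many $n$.*

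*Proof.* Apply the hypothesis repeatedly, increasing $n$ and the length at each step. Later steps do not change the responses already specified. ∎

Take $j_*=\{1\}$. Let $\mathcal C$ consist of the admissible segments with $v_1=\eta_1=1$, $\lambda_{\max}(\Sigma_q)\le6$, and $i$th entry of $\Theta_q$ at most $1/i$ in absolute value. Fix a member of length $q$ and a large $n\in\mathcal N$.

Append $r=p-q-1\ge n$ pure noise responses, and denote their data matrix by $Z$. Put $h^2=\min\{G(p),p^2\}/2$. For $\iota=0,1$, let the last response be

$$y_p=Zb+v(\iota hx_1+z_p).$$

Both extensions are admissible for large $n$, because $\phi(q)\le p/2$.

Let $\mathbb P_\iota$ be the law of $Y$ averaged over $b\sim N_r(0,I_r/r)$. Given the other responses,

$$y_p\sim N_n(\iota vhx_1,\ ZZ'/r+v^2I_n).$$

Since $ZZ'$ is almost surely nonsingular, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero as $v\to0$, by dominated convergence. Choose $v\le1$ so that this distance is at most $0.01$ and $vh\le1/p$. Then

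$$\mathbb P_0(1\in\hat j)+\mathbb P_1(1\notin\hat j)\ge0.99.$$

The prior probability of $\|b\|>2$ tends to zero. Hence there are $\iota$ and a fixed $b$ with $\|b\|\le2$ for which the corresponding event has probability at least $0.45$. The new diagonal block of $\Sigma$ has largest eigenvalue at most $1+\|b\|^2+v^2\le6$, so this extension belongs to $\mathcal C$.

For large $n$, the same event occurs together with $p/2\le\xi_{\{1\}}\le2p$ with probability at least $1/3$. On their intersection:

- If $\iota=0$, then $\mathcal L(\hat j)\ge p/2$, while $\mathcal L(\emptyset)=\mathcal R(\emptyset)\le n\phi(q)/\kappa$.
- If $\iota=1$, then $\mathcal L(\hat j)\ge\kappa nh^2$, while $\mathcal L(\{1\})\le2p$ and $\mathcal R(\{1\})=p$.

Since $\phi(q)$ is fixed, (7) holds for all large $n\in\mathcal N$. Lemma A.1 completes the proof. ∎

### A.5. Proof of Lemma 5

Let $a\in j_*\setminus j$ and $m\le p$ with $\phi_a(m)>0$. Let $u$ be $\Sigma_m^{-1}\theta_{a,m}/\sqrt{\phi_a(m)}$, padded with zeros, and put $D=\kappa\phi_a(m)$. Then $Yu$ has covariance $I_n$, and the mean of $(P_\omega-P_j)Yu$ has squared norm at least $nD$. Considering the component along this mean gives

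$$P(u'H_ju\le nD/4)\le e^{-nD/8}.$$

If $V$ is the maximum of $r$ variables, each distributed as $\chi^2_{n-k}/n$, then (A.1) yields

$$P(u'H_ju\le tV)\le e^{-nD/8}+r\exp\left(-\frac{n^2D}{32t}\right)\qquad\text{whenever }nD\ge16t.\tag{A.4}$$

Since $T_\omega=U_\omega=0$, the event $\hat j=j$ implies $T_j+U_j\le t_n$, where $t_n=k(p+\rho)=O(n)$.

First keep $m$ fixed. In $T_j$, choose $l=\omega$ and $w_i$ proportional to $|u_i|(S_\omega)_{ii}^{1/2}$, with sum $\tau$. Let $V$ be the maximum of $u'S_\omega u$ and the variables $(S_\omega)_{ii}/\sigma_{ii}$, $i\le m$. For large $n$,

$$T_j\ge\frac{u'H_ju}{u'S_\omega u+\tau^{-1}\{\sum_i|u_i|(S_\omega)_{ii}^{1/2}\}^2}\ge\frac{u'H_ju}{2V}.$$

So (A.4), with $t=2t_n$ and $r=m+1$, bounds $P(\hat j=j)$.

Consider a subsequence on which $n\delta_j/p\to\infty$. If $j$ omits no divergent variable, then $\delta_j$ is bounded, and hence $t_n=o(n)$. Thus $P(\hat j=j)$ is exponentially small in $n$, and (5) holds.

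If $j$ omits a divergent variable, we can make $D$ arbitrarily large by the choice of $m$. Therefore, for every $C$, we have $P(\hat j=j)\le e^{-Cn}$ for large $n$. This proves (5) along any set of $n$ on which $\log\delta_j=O(n)$.

By the hypothesis and Lemma 1, it remains to treat those $n$ with $p\le n-k$ and $\delta_j\ge e^n$. Take $m=p$, and let $a$ maximize $\phi_a(p)$ over $j_*\setminus j$. Then $D\ge\kappa^2\delta_j/k^2$, and

$$U_j\ge n^{-4}\,u'H_ju/u'S_\omega u.$$

Applying (A.4) with $t=n^4t_n$ and $r=1$ gives $P(\hat j=j)\le2\exp(-c\,\delta_j/n^3)$ for a constant $c>0$. Since $\delta_j\ge e^n$, we obtain $n\delta_jP(\hat j=j)\to0$. ∎

### A.6. Proof of Lemma 6

Suppose that $\hat j$ is mean efficient throughout $\mathcal P(G)$. In (3), use $X$ in place of $X_*$ and let $\eta_i\in\mathbb R^k$. Put $N=n-k$.

*Step 1: the method must often reject the full model.* Call a segment *weak* if $\eta_1=(\sqrt\kappa/2,0,\dots,0)'$ and $\eta_i=0$ for $i\ge2$. The $b_i$ and $v_i$ are unrestricted. At a weak parameter, $\mathcal R(\emptyset)\le n/4$, while $P(\mathcal L(\omega)\ge0.9n)\to1$ along $\mathcal N$. Mean efficiency therefore rules out $P(\hat j=\omega)>1/2$ for infinitely many $n\in\mathcal N$.

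By the contrapositive of Lemma A.1, there is a weak segment such that, for all large $n\in\mathcal N$,

$$P(\hat j\ne\omega)\ge1/2\quad\text{under every weak extension of length }p_n.\tag{A.5}$$

*Step 2: two mixtures.* Take any admissible segment. Pad it and the segment from Step 1 with pure noise to a common length $q$. For large $n\in\mathcal N$, we have $q\le N\le p-1$. Pad both further to length $p-1$.

Choose finite numbers $g=g_n\le G(p_n)$ with $n^{-1}\log g\to\infty$, and put $v^2=2g^{-3/4}$. Complete the weak segment and the other segment, respectively, by

$$y_p=Y_Nb+e^{-n/2}z_p,\qquad y_p=Y_Nb+X\gamma+vz_p.$$

Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting laws of $Y$, averaged over independent $b\sim N_N(0,I_N)$ and $\gamma\sim N_k(0,I_k)$. By (A.5), $\mathbb P_0(\hat j\ne\omega)\ge1/2$. Given the earlier responses, $y_p$ is centered normal with covariance

$$K_0=Y_NY_N'+e^{-n}I_n\qquad\text{or}\qquad K_1=Y_NY_N'+XX'+v^2I_n.$$

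*Step 3: the likelihood ratio.* Under $\mathbb P_0$, the square matrix $(Y_N,X)$ satisfies $(Y_N,X)F=(Z,X)$, where $Z=(z_1,\dots,z_N)$ and $F$ has bounded operator norm. In an orthonormal basis adapted to the span of $X$,

$$(Z,X)=\begin{pmatrix}Z_1&(X'X)^{1/2}\\ Z_2&O\end{pmatrix},$$

where $Z_1$ and $Z_2$ are standard normal and $Z_2$ is $N\times N$. By A1 and (A.2), the inverse has operator norm $O_p(\sqrt n)$. Hence $\lambda_{\min}(K_1)\ge e^{-n}$ with $\mathbb P_0$-probability tending to one.

On this event, $\mathrm{tr}(K_1^{-1}K_0)\le2n$. By Markov's inequality, $y_p'K_1^{-1}y_p\le20n$ with conditional probability at least $0.9$. Since $v^2\le e^{-n}$ for large $n$, we also have $K_1\preceq K_0+XX'$, so

$$\log\frac{\det K_1}{\det K_0}\le k\log(1+e^n\|X\|^2)=O(n).$$

The contribution of $y_p$ to $\log(d\mathbb P_0/d\mathbb P_1)$ is at most half the sum of these two quantities. The first $q$ responses follow two fixed normal regression models, so their contribution is at most a constant times $n+\|Y_q\|^2+\|X\|^2$. The pure noise responses contribute nothing.

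Thus there is a constant $C$, depending on the two segments but not on $n$, such that $\log(d\mathbb P_0/d\mathbb P_1)\le Cn$ with $\mathbb P_0$-probability at least $3/4$. It follows that

$$\mathbb P_1(\hat j\ne\omega)\ge e^{-Cn}/4.$$

*Step 4: a fixed parameter.* The conditions $\min_a|\gamma_a|\ge g^{-1/8}$ and $\|\gamma\|\le g^{1/8}$ fail with prior probability at most $2kg^{-1/8}=o(e^{-Cn})$. So some fixed $(b,\gamma)$ satisfies them and has $P(\hat j\ne\omega)\ge e^{-Cn}/8$.

For this extension, $\eta_p=\gamma/v$. It is admissible, because $\phi(p)\le\phi(q)+g/2\le G(p)$. By Lemma 1, every $j\ne\omega$ has $\delta_j\ge\kappa g^{1/2}/2$. Hence

$$\frac{E[\mathcal L(\hat j)]}{\min_j\mathcal R(j)}\ge\frac{\kappa n\,g^{1/2}e^{-Cn}}{16kp}\ge2$$

for all large $n\in\mathcal N$. By Lemma A.1, there is a parameter in $\mathcal P(G)$ at which this holds infinitely often. This contradicts mean efficiency. ∎

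### A.7. Proof of Lemma 7

For a nonzero vector $g$, let $\Pi(g)$ be the projection onto its orthogonal complement. We first treat a single response with a large variance.

**Lemma A.2.** *Let $g\sim N_r(0,I_r)$. Let $A$ be an independent normal matrix with $r$ rows and a fixed nonsingular covariance. As $v\to\infty$, the total variation distance between the laws of*

$$v^2gg'+AA'\qquad\text{and}\qquad v^2gg'+\Pi(g)AA'\Pi(g)$$

*tends to zero, uniformly over bounded sets of values of $E[A]$.*

*Proof.* Put $t=1/v$ and $M=gg'+t^2AA'$. On a compact subset of $\{g\ne0\}$ and for small $t$, the largest eigenvalue $\lambda$ of $M$ is simple. Let $e$ be its unit eigenvector with $e'g>0$. Define

$$\tilde g=\sqrt\lambda\,e,\qquad f=\frac{tA'e}{g'e},\qquad\tilde A=A(I+ff')^{1/2}.$$

The equation $\Pi(e)Me=0$ gives $v\Pi(e)g=-\Pi(e)Af$. Therefore

$$v^2gg'+AA'=v^2\tilde g\tilde g'+\Pi(\tilde g)\tilde A\tilde A'\Pi(\tilde g).$$

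It suffices to show that the law of $(\tilde g,\tilde A)$ tends to that of $(g,A)$ in total variation. The map $(g,A)\mapsto(\tilde g,\tilde A)$ is smooth jointly with $t$ near $t=0$, where it is the identity. On each closed ball in $\{g\ne0\}$ it is thus injective for small $t$, with Jacobian tending uniformly to one. The change of variables formula proves the convergence for a continuous density supported in such a ball. Finite mixtures of these densities approximate the normal density in $L^1$, which proves the convergence for each fixed mean.

Finally, the distance in the statement is equicontinuous in $E[A]$, because measurable maps do not increase total variation. The convergence is therefore uniform on bounded sets. ∎

Put $\mu_\iota=X\theta^{(\iota)}$, so that $\|\mu_\iota\|^2\le Cn$ for a constant $C$. The responses are $y_1=\mu_\iota+z_1$ and $y_i=v_iz_i$ for $i\ge2$. Define $\beta>0$ by

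$$2\Phi\big(\sqrt{C(d+1)}\big)-1=1-3\beta,$$

where $\Phi$ is the standard normal distribution function.

Let $\Pi_q$ project onto the orthogonal complement of $z_{q+1},\dots,z_p$. Its range is uniformly distributed and has dimension $\max(n-p+q,0)\le q+d$. Thus $E\|\Pi_q\mu_\iota\|^2\le C(q+d)$. Put

$$M_q=\Pi_qY_qY_q'\Pi_q+\sum_{i=q+1}^pv_i^2\,\Pi_iz_iz_i'\Pi_i,\qquad\text{so that }M_p=YY'.$$

Condition on $z_{q+1},\dots,z_p$ and take coordinates in the range of $\Pi_q$. Apart from a common term, $M_q$ and $M_{q-1}$ are then the two matrices of Lemma A.2, with $g=\Pi_qz_q$, $A=\Pi_qY_{q-1}$ and $v=v_q$. They coincide if $\Pi_q=O$.

By Markov's inequality, $\|\Pi_q\mu_\iota\|^2\le2^qC(q+d)/\beta$ except with probability at most $\beta2^{-q}$. Given $v_2,\dots,v_{q-1}$, choose $v_q$ so large that the distance in Lemma A.2 is at most $\beta2^{-q}$ for all such means and all $r\le q+d$. This choice does not depend on $n$. Summing over $q\ge2$, the laws of $YY'$ and $M_1$ are within distance $\beta$ under either value of $\iota$.

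The matrix $M_1$ is a function of $z_2,\dots,z_p$ and $\Pi_1y_1$. By Jensen's inequality, its two laws are at distance at most

$$E\left[2\Phi\left(\|\Pi_1(\mu_1-\mu_0)\|/2\right)-1\right]\le1-3\beta.$$

The triangle inequality gives the bound $1-\beta$. ∎

### A.8. Proof of Theorem 3

*Necessity.* Suppose that a rotation invariant method is efficient at every parameter, in either sense. By Lemma 4, $p=O(n)$. Assume that $n-p\le d$ along an infinite set of $n$. Apply Lemma 7 with $\theta^{(\iota)}=(h_\iota,0,\dots,0)'$, where $h_0^2=\kappa/4$ and $\kappa h_1^2n\ge4p$ for all $n$.

For $\iota=0$, we have $\mathcal L(\emptyset)\le n/4$, while every other model has loss at least $n/2$ with probability tending to one. Either kind of efficiency forces $P(\hat j=\emptyset)\to1$.

For $\iota=1$, every model without variable 1 has loss at least $4p$. Every other model has loss at least $\mathcal L(\{1\})=p\{1+o_p(1)\}$. Either kind of efficiency forces $P(\hat j=\emptyset)\to0$. Since $\hat j$ is a function of $YY'$, these two limits contradict Lemma 7.

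*Sufficiency.* Let $\nu=n-k-p+1\to\infty$. With the stated $\alpha$, minimizing (2) is equivalent to minimizing $D_j+(p+\rho)k_j$, where

$$D_j=\nu\,\mathrm{tr}(H_jW^{-1})-p(k-k_j).$$

Write $H_j=\sum_{r=1}^{k-k_j}f_rf_r'$, where the $f_r$ are independent normal vectors with covariance $\Sigma_p$, independent of $W$. Their noncentralities sum to $n\delta_j$. Each ratio $f_r'\Sigma_p^{-1}f_r/f_r'W^{-1}f_r$ has the $\chi_\nu^2$ distribution. Hence

$$D_j=n\delta_j+o_p(n\delta_j+p+\rho),$$

which implies (4).

To verify (5), let $n\delta_j/p\to\infty$. Put $\lambda=n\delta_j/k$ and $x=\lambda/\{4k(2p+\rho)\}$. Then $x\to\infty$, because $\delta_j\ge\delta_0$ and $\rho=o(n)$. Some $f_r$ has noncentrality at least $\lambda$, so $f_r'\Sigma_p^{-1}f_r\ge\lambda/4$ except with probability at most $e^{-\lambda/8}$. The event $\hat j=j$ implies $\nu f_r'W^{-1}f_r\le k(2p+\rho)$. By (A.1),

$$P(\hat j=j)\le e^{-\lambda/8}+e^{-\nu x/8}.$$

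We have $n\delta_j/p\le k\lambda$. We also have $n\delta_j/p=O\{x(1+\rho/p)\}=O(\nu x)$, since for large $n$ either $p\ge n/2$ or $\nu\ge n/3$. Thus (5) holds, and Lemma 2 gives both properties. ∎
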